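# How Much Knowledge Can RIDDLE Retain? An Exact Law for Random Gaussian Definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

RIDDLE (Liu, Coleman, Zhang and Shrivastava, 2022) averages $L$ entries of an $L\times R$ table indexed by locality-sensitive hashes. It is designed to absorb new class definitions without losing old ones. We determine how much such a table can retain when the definitions are $n$ randomly placed, randomly labeled Gaussian clusters. We assume $L\le n^{1-\epsilon}$, polynomial $R$, and fixed hash functions that read nearly orthogonal subspaces, as short random projections do in polylogarithmic dimension.

If no hash cell is too small, the least square loss of any table has expectation $1/(1+\Lambda)+o(1)$, where $\Lambda$ is an explicit sum with one term per row. This value is attained by an additive update that knows $n$, sees each definition once, and keeps only the table. Replay therefore gains nothing asymptotically. Under a stronger orthogonality condition, $\Lambda\to0$ also forces chance accuracy for every real-valued table. Optimizing over hash functions gives the exact memory exponent for $L=n^\ell$ lookups. For every $0<\ell<1$, it exceeds that of near neighbor search.

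## 1 Introduction

**Motivation:** In Learning with Dynamic Definition [1], a classifier receives new groups of inputs, such as new fraud schemes, and must learn them without access to the earlier groups. RIDDLE gives each hash cell its own parameter, so that unrelated inputs seldom update the same weights. Liu et al. prove two upper bounds for it. The loss on old data rises by at most a multiple of a kernel density sum over the new data (their Theorem 3.3). A particular table estimates a weighted kernel sum with error of order $L^{-1/2}$ (their Theorem 4.5).

These bounds leave room for improvement in three places. One could train the entries more cleverly, replay old data, or change the hash functions. The authors raise the question of better update rules, and their experiments show a gap between RIDDLE and a retrained model. To measure the available room, we need a lower bound that holds for every table.

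**Our Results:** We settle all three questions for random Gaussian definitions. The square-loss results assume $L\le n^{1-\epsilon}$, polynomial $R$, and data-independent hash functions on nearly orthogonal subspaces. Gaussian projections and the sparse ternary projections of [1] both qualify in large enough dimension.

- **Training.** If no cell is too small, no table has expected square loss below $1/(1+\Lambda)-o(1)$ (Theorem 3.3). For identical rows, $\Lambda$ is proportional to $L$. Training therefore cannot improve on the order $L^{-1/2}$ at any fixed error level.
- **Replay.** A one-pass additive rule attains the same value (Theorem 3.4).
- **Accuracy.** If the subspaces are much closer to orthogonal and $\Lambda\to0$, every table has accuracy $1/2+o(1)$, whatever the size and precision of its entries (Theorem 3.5).
- **Hashing.** We find the least memory exponent over all admissible hash functions (Theorem 4.1). Suppose examples of one definition have correlation $1/2$ and $L=\sqrt n$. Then SimHash needs at least $n^{1.70}$ entries, and the best hash needs $n^{1.25+o(1)}$. Near neighbor search needs only $n^{1+o(1)}$ memory at the same query exponent.

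## 2 Related Work

**Continual Learning:** Chen, Papadimitriou and Peng [2] prove memory lower bounds for general continual learners. Evron et al. [3] analyze forgetting in sequential least squares. Any linear model can reproduce least-squares retraining by storing its Gram matrix. Our rule stores only the table.

**Distributed Memories:** RIDDLE builds on the RACE sketch [4]. It is also related to Kanerva's memory [5], whose capacity under an outer-product write rule was studied by Chou [6], and to hashed memory layers [7]. The closest work is by Babadi and Sompolinsky [8]. They study randomly labeled noisy clusters after a sparse random expansion, using signal-to-noise calculations and simulations for specific readouts. Our task is a Gaussian version of theirs. Zhang et al. [9] recently derived approximate retrieval laws for Hebbian random-feature memories with noiseless queries. We prove a limit for the optimal table, with noisy queries and cells of arbitrary shape.

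**Lower Bounds for Hashing:** Hypercontractivity is a standard tool for such bounds [10, 11]. Andoni et al. [11] determine the time–space trade-off for hashing-based near neighbor search, and we borrow their filters with two thresholds. Our lower bound for averaged lookups lies strictly above their upper bound. The optimization that gives our exponent has the form familiar from channel resolvability [12].

**Techniques:** The idea that high-degree feature components act as a ridge penalty comes from random feature theory [13]. High-degree Hermite components are used for memorization in [14]. Counting eigenvalues through powers of a Markov operator follows [15]. Gopalan, Kane and Meka [16] reduce halfspace tests to product tests, losing a factor polynomial in the dimension. We prove a qualitative version without that loss.

## 3 A Retention Law for Learning with Dynamic Definition

Fix $\alpha\in(0,1)$, and put $\sigma=\alpha^2$ and $\beta=\sqrt{1-\sigma}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Limits are taken as $n\to\infty$. The dimension and the hash functions may depend on $n$.

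**Definition 3.1 (Random definitions).** For $i=1,\dots,n$, draw a prototype $z_i\sim\gamma$ and a uniform label $y_i\in\{\pm1\}$, all independently. An example of definition $i$ is $x=\alpha z_i+\beta g$ with fresh $g\sim\gamma$. The loss of a table $S$ is

$$\mathcal L(S)=\frac1n\sum_{i=1}^n\mathbb E_g\big(f(\alpha z_i+\beta g;S)-y_i\big)^2 .$$

We write $\mathrm{OPT}=\min_S\mathcal L(S)$. The accuracy $\mathrm{Acc}(S)$ is the probability, over uniform $i$ and $g$, of predicting $y_i$ correctly when the prediction is $+1$ exactly if $f>0$.

The minimizer may depend on all prototypes and labels. A lower bound on $\mathrm{OPT}$ thus covers every learning rate, every number of epochs, and full retraining of the table.

### 3.1 Architecture

The model is

$$f(x;S)=\frac1L\sum_{l=1}^L S[l,h_l(x)],\qquad S\in\mathbb R^{L\times R}.$$

Each $h_l(x)\in\{1,\dots,R\}$ is an arbitrary measurable function of $W_lx$, where $W_l\in\mathbb R^{k\times d}$ has orthonormal rows. The hash functions are fixed before the definitions are drawn. The *cells* of row $l$ are the level sets of $h_l$ of positive measure. We write $A\in h_l$ for such a cell and $S[l,A]$ for its entry. The *coherence* is $\kappa=\max_{l\ne l'}\|W_lW_{l'}^\top\|_{\rm op}$.

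We use the following assumptions.

- **(A1)** $L\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and $R\le n^{O(1)}$.
- **(A2)** $\kappa=o(1/\log n)$.
- **(A3)** Every cell has $\gamma(A)\ge n^{-r_0}$ for a fixed $r_0<1/\sigma$.

Suppose $L\le n$ and each row uses $k$ independent Gaussian or ternary projections, and let $W_l$ be an orthonormal basis of their span. The standard singular value bound [17, Theorem 4.6.1], applied to every pair of rows, gives $\kappa=O(\sqrt{(k+\log n)/d})$ with high probability. For $k=O(\log n)$, assumption (A2) then holds once $d\gg\log^3n$. In particular, $L$ may be far larger than $d$.

### 3.2 Intuition

**Definition 3.2 (Retention strength).** For a cell $A$, let

$$p_A(z)=\Pr_g[\alpha z+\beta g\in A],\qquad \iota_A(z)=\frac{p_A(z)}{\gamma(A)},\qquad u_A(z)=\frac{\iota_A(z)}{\iota_A(z)+n}.$$

Set

$$\psi_l(z)=\sum_{A\in h_l}p_A(z)u_A(z),\qquad \psi_l=\mathbb E_{z\sim\gamma}\psi_l(z),\qquad \Lambda=\sum_{l=1}^L\psi_l .$$

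Informally, $u_A(z)$ is the share of cell $A$ owned by a definition at $z$ when it competes with $n$ others. Suppose each label is stored with this weight and the rows behave independently. A query then collects signal $\Lambda$ and noise of variance about $\Lambda$. The best rescaling leaves loss $1/(1+\Lambda)$.

The rows are not independent, however, and this matters in both directions. A trained table might make the noise of one row cancel that of others. We show that such cancellation is confined to $o(n)$ directions, which are too few to fit random labels. Interference might also add up across rows. We prevent this by removing the low-degree part of each write.

### 3.3 The Limit of Training, and a Rule that Reaches It

**Theorem 3.3 (Lower bound).** *Assume (A1) and (A2).*

*(a) If (A3) also holds, then $\mathbb E\,\mathrm{OPT}\ge\dfrac1{1+\Lambda}-o(1)$.*

*(b) Without (A3), we still have $\mathbb E\,\mathrm{OPT}\ge1-n^{o(1)}\Lambda$.*

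Let $D=\lceil\log n/\log\log n\rceil$, and let $u^{\le D}$ denote the projection of $u$ onto polynomials of degree at most $D$ in $L_2(\gamma)$.

> **Algorithm 1: Filtered writes**
>
> **Input:** The hash functions, the horizon $n$, and a stream of pairs $(z_i,y_i)$.
>
> **Initialize:** $S=0$.
>
> **On receiving $(z_i,y_i)$:** For every row $l$ and cell $A\in h_l$, set
> $$S[l,A]\leftarrow S[l,A]+\frac{L}{1+\Lambda}\,y_i\big(u_A(z_i)-u_A^{\le D}(z_i)\big).$$

**Theorem 3.4 (Upper bound).** *Under (A1) and (A2), the output of Algorithm 1 satisfies $\mathbb E\,\mathcal L(S)\le\dfrac1{1+\Lambda}+o(1)$.*

Under (A1)–(A3), the expected losses of Algorithm 1 and of optimal retraining therefore both equal $1/(1+\Lambda)+o(1)$. The updates commute, so the oldest definition has the same expected loss as the newest.

**Learning from Examples:** Suppose the learner sees a fixed number $m$ of examples per definition in place of its prototype. Divide their mean by $\sqrt{\sigma+\beta^2/m}$ to obtain $\hat z_i\sim\gamma$. Given the training data, a fresh example has law $N(\alpha_m\hat z_i,(1-\alpha_m^2)I)$, where $\alpha_m=\sigma/\sqrt{\sigma+\beta^2/m}$. Both theorems then apply to the expected test loss, with $\alpha_m$ in place of $\alpha$ throughout.

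**Accuracy:** Large square loss does not by itself imply poor classification. For example, entries of very different magnitudes let the table act as a decision list. The next theorem covers all such tables.

**Theorem 3.5.** *If $L\kappa\sqrt k\to0$ and $\Lambda\to0$, then $\mathbb E\sup_S\mathrm{Acc}(S)\to1/2$.*

For random projections with $k=O(\log n)$, the first condition holds when $d\gg L^2\log^2n$. Conversely, if (A1) and (A2) hold and $\Lambda\to\infty$, then Algorithm 1 has expected accuracy tending to one, since $1-\mathrm{Acc}\le\mathcal L$.

## 4 Averaging Needs More Memory than Searching

We now optimize over the hash functions. For $0<\ell<1$, define

$$r^*(\ell)=\begin{cases}\dfrac{\big(\sqrt{1+\ell}-\beta\sqrt\ell\big)^2}{\sigma}&\text{if }\ell\le\ell_c,\\[2ex]\dfrac{(1-\ell)(1+\sigma)}{2\sigma}&\text{if }\ell\ge\ell_c,\end{cases}\qquad\text{where }\ell_c=\frac{1-\sigma}{3+\sigma}.$$

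**Intuition:** With many rows, a query accumulates weak evidence from many shared cells. With few rows, it must find a cell that its own definition dominates. The two branches describe these two situations.

**Proof Sketch:** Hypercontractivity bounds $\psi_l$ for every partition into $R$ cells. Nearly disjoint halfspaces attain the bound up to a factor $n^{o(1)}$. The theorems of Section 3 turn these estimates into statements about loss.

### 4.1 The Optimal Hash

**Theorem 4.1.** *Fix $0<\ell<1$ and $r>0$. Let $L=n^{\ell+o(1)}$ and $R=n^{r+o(1)}$.*

*(a) If $r<r^*(\ell)$, then $\mathbb E\,\mathrm{OPT}\to1$ for all hash functions satisfying (A2). If $L\kappa\sqrt k\to0$, then also $\mathbb E\sup_S\mathrm{Acc}(S)\to1/2$.*

*(b) If $r>r^*(\ell)$ and $d\ge\log^5n$, there are hash functions satisfying (A2) for which Algorithm 1 has expected loss tending to zero.*

### 4.2 SimHash and Near Neighbor Search

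The dynamic-definition experiments in [1] use SimHash, which records the signs of $k=\log_2R$ projections.

**Proposition 4.2.** *Let $k=O(\log n)$. Suppose the normalized projection vectors of a SimHash row have Gram matrix within $o(1)$ of the identity in operator norm. Then*

$$\psi_l\le n^{-1+o(1)}R^{\log_2(1+\frac2\pi\arcsin\sigma)}.$$

**Corollary 4.3.** *Let $\log^5n\le d\le n^{o(1)}$ and $0<\ell<1$. Near neighbor search classifies the random definitions with accuracy tending to one, query time $n^{\ell+o(1)}$, and memory exponent $1+(\beta-\sqrt\ell)_+^2/\sigma$. This is strictly below $\ell+r^*(\ell)$, the optimal memory exponent of RIDDLE under (A2).*

## 5 A Worked Example

Table 1 evaluates the bounds at $\sigma=1/2$. The SimHash row follows from Proposition 4.2 and Theorem 3.3(b). Changing the hash saves a polynomial factor. Another polynomial factor is out of reach of every admissible hash and every training method.

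| Method | $L=n^{1/4}$ | $L=n^{1/2}$ | $L=n^{3/4}$ |
|---|---|---|---|
| RIDDLE with SimHash | $\ge2.05$ | $\ge1.70$ | $\ge1.35$ |
| RIDDLE with the best hash | $1.375$ | $1.25$ | $1.125$ |
| Near neighbor search | $\le1.09$ | $\le 1$ | $\le 1$ |

*Table 1: Memory exponents for vanishing loss on $n$ random definitions. The RIDDLE rows assume (A2).*

## 6 Conclusion

Under (A1)–(A3), one number computed row by row determines how well RIDDLE can retain random Gaussian definitions, and the limit can be reached without replay. Algorithm 1 needs the horizon $n$ and writes to every cell, so we make no claim about update time. The accuracy bound needs much lower coherence than the square-loss bound. Hash functions that are learned from the definitions, or whose subspaces overlap substantially, are outside our results.

## A Appendix

### A.1 Gaussian Tools

Let $T_\rho u(z)=\mathbb E\,u(\rho z+\sqrt{1-\rho^2}\,g)$. This operator multiplies Hermite degree $j$ by $\rho^j$, and $p_A=T_\alpha1_A$. Let $\Phi$ be the standard normal distribution function. We use two classical facts [18].

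- **Hypercontractivity:** $\|T_\rho u\|_q\le\|u\|_p$ whenever $1\le p\le q$ and $\rho^2(q-1)\le p-1$.
- **Isoperimetry:** The $t$-neighborhood of a set of measure $\Phi(-a)$ has measure at least $\Phi(t-a)$.

Standard consequences of the first, for $q\ge2$, are

$$\langle1_A,T_\rho1_A\rangle\le\gamma(A)^{2-2\rho},\qquad \|u^{\le D}\|_q\le q^{D/2}\|u^{\le D}\|_2,\qquad \|u^{\le D}\|_2\le q^{D/2}\|u\|_{q/(q-1)}.\tag{1}$$

From now on, $q=\log\log n$ and $s=1/q$. Under (A1) and (A2),

$$(2q)^D=n^{o(1)},\qquad (nR)^s=n^{o(1)},\qquad L\kappa^{D+1}\le L/n=o(1).\tag{2}$$

**Lemma A.1.** *Let $G,G'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\kappa\in(0,1]$. Then*

$$|\mathbb E\,u(G)v(G')|\le\|u\|_{1+\kappa}\|v\|_{1+\kappa}.$$

*If $u^{\le D}=v^{\le D}=0$, the left side is also at most $\kappa^{D+1}\|u\|_2\|v\|_2$.*

*Proof.* Take standard vectors $G_0,G_0'$ with $1/\kappa$ times the given cross-covariance. Multiplying each by $\sqrt\kappa$ and adding independent noise of variance $1-\kappa$ gives the law of $(G,G')$. Cauchy–Schwarz bounds the left side by $\|T_{\sqrt\kappa}u\|_2\|T_{\sqrt\kappa}v\|_2$, and both claims follow. ∎

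Put $\varphi(t)=t^2/(t+n)$ and $\psi_A=\mathbb E\,\varphi(\iota_A(z))$. Then $\psi_l=\sum_{A\in h_l}\gamma(A)\psi_A$.

**Lemma A.2.** *For $0<\theta\le1$, let $e(\theta)=\sigma\theta(1+\theta)/(1+\sigma\theta)<1$. Then*

$$\frac1{n+1}\le\psi_A\le n^{-\theta}\gamma(A)^{-e(\theta)},\qquad \psi_l\le n^{-\theta}R^{e(\theta)},\tag{3}$$

$$\mathbb E[\iota_A1_{\iota_A>n}]\le2\psi_A,\qquad \mathbb E\min(\iota_A,n)^2\le2n\psi_A.\tag{4}$$

*Moreover, for $0<\eta\le1/2$,*

$$\Pr\Big[\sum_{i=2}^n\iota_A(z_i)<(1-\eta)n\Big]\le2\exp\Big(-\frac{\eta^2}{16\psi_A}\Big).\tag{5}$$

*Proof.* The lower bound in (3) is Jensen's inequality, since $\varphi$ is convex and $\mathbb E\iota_A=1$. For the upper bound, use $\varphi(t)\le n^{-\theta}t^{1+\theta}$ and $\|T_\alpha1_A\|_{1+\theta}\le\gamma(A)^{1/(1+\sigma\theta)}$. Concavity gives $\sum_A\gamma(A)^{1-e(\theta)}\le R^{e(\theta)}$. The bounds (4) follow by pointwise comparison with $\varphi$.

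Inequality (5) is trivial if $\psi_A>\eta/8$. Otherwise let $X_i=\min(\iota_A(z_i),n)$. By (3) and (4),

$$\sum_{i\ge2}\mathbb EX_i\ge(n-1)(1-2\psi_A)\ge(1-\eta/2)n,\qquad \sum_{i\ge2}\mathbb EX_i^2\le2n^2\psi_A.$$

A sum of independent nonnegative variables falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\mathbb EX_i^2))$. This is the Chernoff bound obtained from $e^{-x}\le1-x+x^2/2$. Take $t=\eta n/2$. ∎

The next lemma shows that a weak row cannot concentrate its strength on a few prototypes.

**Lemma A.3.** *There are $c,\psi_0>0$, depending only on $\alpha$, such that $\mathbb E\,\psi_l(z)^2\le\psi_l^{1+c}$ whenever $\psi_l\le\psi_0$.*

*Proof.* Fix $z$, and let $v(g)=\varphi'(\iota_A(z))$, where $A$ is the cell containing $\alpha z+\beta g$. Since $\varphi'(\iota_A)=2u_A-u_A^2$, we have $0\le v\le1$ and $\bar v:=\mathbb Ev\le2\psi_l(z)\le2$. Differentiating $\psi_l(z)=\sum_A\gamma(A)\varphi(\iota_A(z))$ gives

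$$\nabla\psi_l(z)=(\alpha/\beta)\,\mathbb E[v(g)g].$$

For a unit vector $w$, Jensen's inequality gives $\exp(\lambda\,\mathbb E[v\langle g,w\rangle]/\bar v)\le e^{\lambda^2/2}/\bar v$. Optimizing over $\lambda$ yields $\|\mathbb E[vg]\|\le\bar v\sqrt{2\log(4/\bar v)}$. The right side increases on $(0,2]$, so

$$\|\nabla\psi_l(z)\|\le(2\alpha/\beta)\,\psi_l(z)\sqrt{2\log(2/\psi_l(z))}.$$

Thus $H(z)=\sqrt{\log(2/\psi_l(z))}$ is Lipschitz with constant $C=\sqrt2\alpha/\beta$.

Write $\psi_l=2e^{-T^2}$. Fix a small $\delta>0$ with $\delta/C+\sqrt{2-8\delta^2}>\sqrt2$, and let $Z=\{H\le\delta T\}$. If $Z$ is not null, write $\gamma(Z)=\Phi(-a)$. On the $(\delta T/C)$-neighborhood of $Z$ we have $H\le2\delta T$. Isoperimetry and Markov's inequality give

$$\Phi(\delta T/C-a)\le e^{-(1-4\delta^2)T^2}.$$

Hence $a\ge(\delta/C+\sqrt{2-8\delta^2}-o(1))T$ as $T\to\infty$. It follows that $\gamma(Z)\le e^{-(1+c')T^2}$ for some $c'>0$ and all large $T$. Finally,

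$$\mathbb E\,\psi_l(z)^2\le\gamma(Z)+2e^{-\delta^2T^2}\psi_l.\qquad∎$$

### A.2 Proof of Theorem 3.3

Fix the prototypes and a constant $0<\eta\le1/4$. We work in the $L_2$ space of the pair $(i,g)$, with $i$ uniform and $x=\alpha z_i+\beta g$. Let $Y(i,g)=y_i$. Let $E_j$ be the projection onto functions that, for each $i$, have degree at most $j$ in $g$. The operator $T_s$ also acts on $g$. Define

$$P(A)=\frac1n\sum_ip_A(z_i),\quad w_{iA}=\frac{p_A(z_i)}{nP(A)},\quad \pi_{li}=\sum_{A\in h_l}p_A(z_i)w_{iA},\quad \hat\Lambda=\frac1n\sum_{l,i}\pi_{li}.$$

The functions $1_A(x)/\sqrt{P(A)}$ for $A\in h_l$ are orthonormal. Let $\Psi_l$ have them as its columns, and let $\Psi=(\Psi_1,\dots,\Psi_L)$. Every table computes $f=\Psi b$ for some vector $b=(b_1,\dots,b_L)$. Put $B_l=\Psi_l^*T_s\Psi_l$. Let $N$ be the total number of eigenvalues of $B_1,\dots,B_L$ that exceed $\eta s^D$.

**Step 1: Cancellation is confined to $N$ directions.** We claim that, for large $n$,

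$$\mathbb E_y\mathrm{OPT}\ge\Big(1+\frac{\hat\Lambda}{1-2\eta}\Big)^{-1}-\frac{2N}n.\tag{6}$$

Apply Lemma A.1 for each $i$, and then Cauchy–Schwarz over $i$. For $l\ne l'$ this gives

$$|\langle(I-E_D)\Psi_lb_l,(I-E_D)\Psi_{l'}b_{l'}\rangle|\le\kappa^{D+1}\|b_l\|\|b_{l'}\|.$$

Since $E_0\preceq E_D\preceq s^{-D}T_s$, we obtain

$$\|(I-E_0)\Psi b\|^2\ge\|(I-E_D)\Psi b\|^2\ge(1-L\kappa^{D+1})\|b\|^2-s^{-D}\sum_lb_l^\top B_lb_l.$$

By (2), the matrix $\Psi^*(I-E_0)\Psi$ has at most $N$ eigenvalues below $1-2\eta$. Let $U$ be the span of their eigenvectors, and let $b'$ be the component of $b$ orthogonal to $U$. Then

$$\mathcal L=\|Y-E_0\Psi b\|^2+\|(I-E_0)\Psi b\|^2\ge\|Y-E_0\Psi b\|^2+(1-2\eta)\|b'\|^2.$$

Let $J$ project onto the orthogonal complement of $E_0\Psi U$ inside the range of $E_0$. It does not depend on the labels, and its rank is at least $n-N$. Using $\|JY\|\le1$ and Cauchy–Schwarz,

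$$\|JY\|^2=\langle JY,Y-E_0\Psi b\rangle+\langle\Psi^*JY,b'\rangle\le\sqrt{\mathcal L}\,\Big(1+\frac{\|\Psi^*JY\|^2}{1-2\eta}\Big)^{1/2}.$$

Because $\mathbb E_yYY^*=E_0/n$, we have

$$\mathbb E_y\|JY\|^2\ge1-N/n,\qquad \mathbb E_y\|\Psi^*JY\|^2\le\tfrac1n\operatorname{tr}(\Psi^*E_0\Psi)=\hat\Lambda.$$

Take the optimal $b$ for each labeling and apply Cauchy–Schwarz over the labels. This proves (6).

**Step 2: A first bound on $N$, and part (b).** Write $B_l=\sum_iB_{li}$, where

$$B_{li}[A,A']=\frac{\Pr[\alpha z_i+\beta g\in A,\ \alpha z_i+\beta g'\in A']}{n\sqrt{P(A)P(A')}}$$

and $g,g'$ have correlation $s$. Each $B_{li}$ is positive semidefinite with nonnegative entries, and $B_l\preceq I$. Apply (1), and separate the cells with $p_A(z_i)<1/(nR)$:

$$\operatorname{tr}B_{li}\le\sum_{A\in h_l}p_A(z_i)^{1-2s}w_{iA}\le(nR)^{2s}(\pi_{li}+1/n)\le n^{o(1)}\pi_{li}.\tag{7}$$

The last step uses $\pi_{li}\ge1/n$, which follows from Cauchy–Schwarz. Hence $N\le n^{1+o(1)}\hat\Lambda$.

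We have $w_{1A}\le2u_A(z_1)$ unless the event in (5), with parameter $1/2$, occurs. That event is independent of $z_1$ and has probability at most $2e^{-1/(64\psi_A)}\le48\psi_A$. Thus $\mathbb E\pi_{li}\le50\psi_l$ and $\mathbb E\hat\Lambda\le50\Lambda$. Substituting into (6) proves (b).

**Step 3: A sharper bound on $N$.** Now assume (A3). Part (a) is trivial when $\Lambda\to\infty$, so by passing to subsequences we may assume that $\Lambda$ is bounded. Taking a small $\theta$ in (3) gives $\psi_A\le n^{-\delta}$ for every cell, with a fixed $\delta>0$.

Let $\mathcal E$ be the event that $\sum_{i'\ne i}\iota_A(z_{i'})\ge(1-\eta)n$ for all $i$ and all cells. By (5) and a union bound, $\Pr[\mathcal E]\to1$. On $\mathcal E$,

$$P(A)\ge\gamma(A)/2,\qquad \pi_{li}\le\psi_l(z_i)/(1-\eta).\tag{8}$$

For a fixed integer $m\ge2$, expand

$$\operatorname{tr}B_l^m=\sum_{i_1,\dots,i_m}\operatorname{tr}(B_{li_1}\cdots B_{li_m}).$$

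Every term is nonnegative. The terms in which two specified positions have equal indices sum to $\sum_i\operatorname{tr}(B_{li}B_l^jB_{li}B_l^{j'})$ for some $j,j'\ge0$. Since $\|B_l\|_{\rm op}\le1$, this is at most $\sum_i\|B_{li}\|_F^2\le\sum_i(\operatorname{tr}B_{li})^2$. By (7), (8) and Lemma A.3, the expected contribution on $\mathcal E$ of all terms with a repeated index is at most $n^{1-c\delta+o(1)}\psi_l$.

For terms with distinct indices, use (8) to replace $P(A)$ by $\gamma(A)/2$ in every entry. The resulting factors are independent, with mean $(2/n)M$. Here $M$ is the compression of $T_\rho$ to the span of the cell indicators in $L_2(\gamma)$, and $\rho=\sigma+\beta^2s$. The expected contribution on $\mathcal E$ is therefore at most $2^m\operatorname{tr}M^m$.

For each unit eigenvector $v$ of $M$, Jensen's inequality gives $\langle v,T_\rho v\rangle^m\le\langle v,T_{\rho^m}v\rangle$. Summing and using (1), we get, once $\rho^m\le1/2$,

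$$\operatorname{tr}M^m\le\sum_{A\in h_l}\frac{\langle1_A,T_{\rho^m}1_A\rangle}{\gamma(A)}\le\sum_{A\in h_l}\gamma(A)^{1-2\rho^m}\le R^{2\rho^m}.$$

Choose the constant $m$ so that this is at most $n^{\epsilon/2}$ for large $n$. Since $N\le(\eta s^D)^{-m}\sum_l\operatorname{tr}B_l^m$,

$$\mathbb E[N1_{\mathcal E}]\le n^{o(1)}\big(Ln^{\epsilon/2}+n^{1-c\delta}\Lambda\big)=o(n).$$

Combining (6), (8) and Jensen's inequality gives

$$\mathbb E\,\mathrm{OPT}\ge\Big(1+\frac{\Lambda}{(1-\eta)(1-2\eta)}\Big)^{-1}-o(1).$$

Letting $\eta\to0$ proves (a). ∎

### A.3 Proof of Theorem 3.4

Write $\mathbb E_{\rm own}$ for expectation over $z\sim\gamma$ and $x=\alpha z+\beta g$. Write $\mathbb E_{\rm ind}$ for expectation over independent $x,z\sim\gamma$. If $A\in h_l$ contains $x$, put

$$U_l(x,z)=u_A(z),\qquad V_l(x,z)=u_A(z)-u_A^{\le D}(z).$$

Let $\lambda=1/(1+\Lambda)$. Averaging over the labels gives

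$$\mathbb E\mathcal L=\mathbb E_{\rm own}\Big(1-\lambda\sum_lV_l\Big)^2+(n-1)\lambda^2\,\mathbb E_{\rm ind}\Big(\sum_lV_l\Big)^2.\tag{9}$$

**The filter preserves the signal.** We have $0\le u_A\le1$ and $\mathbb Eu_A\le1/n$. By (1) and (2),

$$\|u_A^{\le D}\|_{2q}\le(2q)^Dn^{-1+1/q}=n^{-1+o(1)}.$$

Hölder's inequality then gives

$$\mathbb E_{\rm own}(U_l-V_l)^2=\sum_{A\in h_l}\mathbb E\big[p_A(u_A^{\le D})^2\big]\le n^{-2+o(1)}\sum_{A\in h_l}\gamma(A)^{1-1/q}=n^{-2+o(1)}.$$

By (A1), the sum $\sum_l(U_l-V_l)$ has $L_2$ norm $o(1)$ under $\mathbb E_{\rm own}$.

**The signals of different rows are nearly uncorrelated.** Each $U_l$ is a $[0,1]$-valued function of $(W_lz,W_lg)$ with mean $\psi_l\ge1/(n+1)$. For $l\ne l'$, Lemma A.1 and (A2) give

$$\mathbb E_{\rm own}U_lU_{l'}\le(\psi_l\psi_{l'})^{1/(1+\kappa)}=(1+o(1))\psi_l\psi_{l'}.$$

The first term of (9) is therefore at most $(1-\lambda\Lambda)^2+\lambda^2\sum_l\mathbb E_{\rm own}U_l^2+o(1)$.

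**The filter removes shared interference.** Under $\mathbb E_{\rm ind}$, each $V_l$ is a function of $(W_lx,W_lz)$ with no component of degree at most $D$. By Lemma A.1,

$$\mathbb E_{\rm ind}\Big(\sum_lV_l\Big)^2\le(1+L\kappa^{D+1})\sum_l\mathbb E_{\rm ind}V_l^2\le(1+o(1))\sum_l\mathbb E_{\rm ind}U_l^2.$$

Finally,

$$\mathbb E_{\rm own}U_l^2+n\,\mathbb E_{\rm ind}U_l^2=\sum_{A\in h_l}\gamma(A)\,\mathbb E[(\iota_A+n)u_A^2]=\psi_l.$$

Thus (9) is at most $(1-\lambda\Lambda)^2+\lambda^2\Lambda+o(1)=1/(1+\Lambda)+o(1)$. ∎

### A.4 Proof of Theorem 3.5

Let $\nu$ be a product probability measure on a finite set $\prod_l\Omega_l$, and let $\nu'$ be any probability measure on that set. Define

$$\Delta_K=\sup\Big|\mathbb E_{\nu'}\prod_lv_l-\mathbb E_\nu\prod_lv_l\Big|,$$

where the supremum is over $v_l:\Omega_l\to\mathbb C$ with $|v_l|=1$ and $\sum_l\mathbb E_\nu|v_l-1|^2\le K$.

**Lemma A.4.** *For every $\varepsilon>0$ there are $K,\delta>0$, depending only on $\varepsilon$, such that $\Delta_K\le\delta$ implies*

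$$\Big|\nu'\Big(\sum_lX_l>t\Big)-\nu\Big(\sum_lX_l>t\Big)\Big|\le\varepsilon$$

*for all $X_l:\Omega_l\to\mathbb R$ and all $t$.*

*Proof.* Otherwise there is a sequence of counterexamples along which $\Delta_K\to0$ for every fixed $K$. Write $\Sigma=\sum_lX_l$. We may assume that $t$ is not a value of $\Sigma$. Changing all signs then complements the event, so it suffices to prove $\nu'(\Sigma>t)\ge\nu(\Sigma>t)-o(1)$.

*Scaling.* Shift each $X_l$ to have $\nu$-median zero, adjusting $t$ accordingly. Fix $K$, and rescale so that $\sum_l\mathbb E_\nu\min(1,X_l^2)=K$. If this sum stays below $K$ at every scale, rescale so that no value of $\Sigma$ lies within $2$ of $t$.

Esseen's inequality [19] bounds the probability that an independent sum lies in a unit interval by $C(\sum_l\mathbb E\min(1,\tilde X_l^2))^{-1/2}$. Here $\tilde X_l$ is the difference of two independent copies of $X_l$. Since the median is zero, $\Pr[|\tilde X_l|\ge u]\ge\frac12\Pr[|X_l|\ge u]$. In either scaling case, we obtain

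$$\nu(t<\Sigma\le t+2)=O(K^{-1/2}).\tag{10}$$

*Rounding.* Call a value of $X_l$ a *jump* if its magnitude exceeds one. The expected number of jumps is at most $K$. Fix $\eta>0$. Greedily choose a set $\mathcal J$ of at most $K/\eta+1$ jump values, including the smallest, so that each component of $\mathbb R\setminus\mathcal J$ contains at most $\eta$ jumps in expectation.

Round every jump down to $\mathcal J$. This gives variables $\underline X_l\le X_l$ with sum $\underline\Sigma$. The functions $F_l(u)=\nu(\underline X_l\le u<X_l)$ satisfy

$$\sum_lF_l(u)\le\eta,\qquad \sum_l\|F_l\|_\infty^2\le\eta K.$$

Let $\chi$ be the ramp that rises linearly from $0$ at $t+1$ to $1$ at $t+2$. Independently for each $l$, let $X_l^p$ equal $X_l$ with probability $p$ and $\underline X_l$ otherwise. Put $\Sigma^p=\sum_lX_l^p$. By independence,

$$\frac{d}{dp}\mathbb E_\nu\chi(\Sigma^p)=\sum_l\int F_l(u)\,\mathbb E_\nu\chi'(\Sigma^p-X_l^p+u)\,du.$$

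If $\Sigma^p-X_l^p$ is replaced by $\Sigma^p$, the right side is at most $\eta$. The replacement changes term $l$ by at most $2\|F_l\|_\infty\mathbb E_\nu\min(1,|X_l|)$. By Cauchy–Schwarz, the derivative is at most $\eta+2K\sqrt\eta$. Hence

$$\nu(\underline\Sigma>t+1)\ge\nu(\Sigma>t+2)-\eta-2K\sqrt\eta.\tag{11}$$

*Transfer.* Write $\underline\Sigma=T+\sum_{a\in\mathcal J}aN_a$, where $T$ sums the values that are not jumps and $N_a$ counts the jumps rounded to $a$. The vector $Z=(T-\mathbb E_\nu T,(N_a)_a)$ has bounded dimension. Its laws under $\nu$ are tight, because $\operatorname{Var}T\le K$ and $\mathbb E\sum_aN_a\le K$.

Up to a constant phase, $e^{\mathrm i\langle\xi,Z\rangle}$ is a product $\prod_lv_l$ with $|v_l-1|^2\le(4+\|\xi\|^2)\min(1,X_l^2)$. The difference of the characteristic functions of $Z$ under $\nu$ and $\nu'$ thus tends to zero pointwise. By tightness and Lévy's continuity theorem, the Lévy–Prokhorov distance between the two laws tends to zero.

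Two values of $Z$ at distance less than one have the same integer counts, so their values of $\underline\Sigma$ differ by less than one. Therefore

$$\nu'(\Sigma>t)\ge\nu'(\underline\Sigma>t)\ge\nu(\underline\Sigma>t+1)-o(1).$$

Combine this with (10) and (11). Then let $\eta\to0$, and finally $K\to\infty$. ∎

We return to the theorem. The covariance of $(W_lg)_l$ is within $L\kappa\sqrt k=o(1)$ of the identity in Frobenius norm. By Pinsker's inequality, its law is within $o(1)$ of the standard Gaussian in total variation. Consequently, uniformly in $z$, the hash codes of $\alpha z+\beta g$ have a law within $o(1)$ of the product $\nu_z$ of their marginals. The codes of $x\sim\gamma$ are likewise within $o(1)$ of the product $\nu$ of their marginals. In particular, $\mathbb E_z\nu_z$ is within $o(1)$ of $\nu$.

**Lemma A.5.** *Under the hypotheses of Theorem 3.5, let $m\ge n/3$ and $\nu'=\frac1m\sum_{i\le m}\nu_{z_i}$. Then $\mathbb E\Delta_K\to0$ for every fixed $K$.*

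*Proof.* Given $(v_l)$, put $a_l(z)=\sum_{A\in h_l}(v_l(A)-1)p_A(z)$ and $\Pi(a)=\prod_l(1+a_l)$. Then $\mathbb E_{\nu_z}\prod_lv_l=\Pi(a(z))$ and $\mathbb E\|a(z)\|_2^2\le K$. It suffices to show that the empirical mean of $\Pi(a(z))$ approaches its expectation, uniformly in $(v_l)$.

Fix $M\ge1$, and consider the convex set where all $|1+a_l|\le1$ and $\|a\|_2\le M$. On this set, the identity $\partial_l\Pi=\Pi-a_l\partial_l\Pi$ gives

$$|\Pi(a)-\Pi(a')|\le\Big|\sum_l(a_l-a_l')\Big|+M\|a-a'\|_2.$$

So $\operatorname{Re}\Pi$ extends from this set to a $[-1,1]$-valued function $\Gamma$ that is $(1+M)$-Lipschitz in $(a,\sum_la_l)$. The function $\Gamma_0=\min(1,\|a\|_2/M)$ obeys the same Lipschitz bound. At every $a(z)$ we have $|\operatorname{Re}\Pi-\Gamma|\le2\Gamma_0$, and $\mathbb E\Gamma_0\le\sqrt K/M$. The imaginary part is handled in the same way.

Maurer's inequality [20] states that, for a $C$-Lipschitz function $\Gamma$ on Euclidean space, a class of vector-valued maps $F$, and independent uniform signs $\xi$,

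$$\mathbb E\sup_F\sum_i\xi_i\Gamma(F(z_i))\le\sqrt2\,C\,\mathbb E\sup_F\sum_{i,j}\xi_{ij}F_j(z_i).$$

With symmetrization, it bounds the expected uniform deviations of $\Gamma$ and $\Gamma_0$ by $O(M)$ times a bounded number of expressions of the form

$$\mathbb E\sup_v\Big|\sum_l\sum_{A\in h_l}\gamma(A)(v_l(A)-1)\,\frac1m\sum_i\xi_{il}\,\iota_A(z_i)\Big|.$$

Here the signs are independent over $i$ for each $l$. For the coordinate $\sum_la_l$, they do not depend on $l$.

Split $\iota_A$ according to whether it exceeds $n$. By (4), the large part contributes at most $4\Lambda$. By Cauchy–Schwarz and (4), the rest contributes at most $\sqrt{2Kn\Lambda/m}$. Thus

$$\mathbb E\Delta_K\le O\big(M(\Lambda+\sqrt{K\Lambda})+\sqrt K/M\big)+o(1).$$

Let $n\to\infty$, and then $M\to\infty$. ∎

Now condition on the labels. With probability tending to one, each sign occurs $(1/2+o(1))n$ times. Apply Lemmas A.4 and A.5 to the two groups separately. With probability tending to one, and simultaneously for all tables, each group predicts $+1$ with probability $\nu(f>0)+o(1)$. The accuracy is therefore $1/2+o(1)$. ∎

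### A.5 Proof of Theorem 4.1

**(a)** By (3), $\Lambda\le n^{\ell-\theta+re(\theta)+o(1)}$. This is polynomially small whenever

$$r<\frac{\theta-\ell}{e(\theta)}=\frac1\sigma\Big(\sigma-\frac\ell\theta+\frac{\beta^2(1+\ell)}{1+\theta}\Big).$$

For $\ell\ge\ell_c$, the choice $\theta=1$ makes the right side $r^*(\ell)$. For $\ell\le\ell_c$, choose $\theta=\sqrt\ell/(\beta\sqrt{1+\ell}-\sqrt\ell)\in(0,1]$. The right side becomes

$$1+\big(\beta\sqrt{1+\ell}-\sqrt\ell\big)^2/\sigma=r^*(\ell).\tag{12}$$

Now apply Theorems 3.3(b) and 3.5.

**(b)** Let $k=\lceil\log^2n\rceil$. Random subspaces satisfy (A2), since $d\ge\log^5n$. Every row uses the following partition of $\mathbb R^k$.

Choose unit vectors $a_1,\dots,a_{R-1}$ whose pairwise inner products have magnitude at most $\delta=O(1/\sqrt{\log n})$. Random vectors have this property with high probability. Let $C_j=\{x:\langle a_j,x\rangle\ge t\}$, with $t$ chosen so that

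$$\gamma(C_j)=p:=(2R)^{-(1+\delta)/(1-\delta)}.$$

Then $t=(\sqrt r+o(1))\sqrt{2\log n}$. By Lemma A.1, each pairwise intersection has measure at most $p^{2/(1+\delta)}=p/(2R)$. The sets $A_j=C_j\setminus\bigcup_{j'\ne j}C_{j'}$ are disjoint and have measure at least $p/2$, so their union has measure $n^{-o(1)}$. Take them as cells, together with the complement of their union.

For $\zeta>0$, set $t'=\alpha t+\beta\zeta\sqrt{2\log n}$. Consider the event that $x\in A_j$ and $\langle a_j,z\rangle\ge t'$ for some $j$. Let $P$ and $Q$ be its probabilities under $\mathbb E_{\rm own}$ and $\mathbb E_{\rm ind}$. Under the first law, $z$ given $x$ is $N(\alpha x,\beta^2I)$. Gaussian tail estimates give

$$P\ge n^{-\zeta^2-o(1)},\qquad Q\le n^{-(\alpha\sqrt r+\beta\zeta)^2+o(1)}.$$

Let $\iota=\iota_A(z)$ for the cell $A$ containing $x$. On the event above, write $\iota=\sqrt{\varphi(\iota)}\sqrt{\iota+n}$ and apply Cauchy–Schwarz under $\mathbb E_{\rm ind}$. This yields $P^2\le\psi_l(P+nQ)$, so

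$$\psi_l\ge n^{-\max\{\zeta^2,\ 1+2\zeta^2-(\alpha\sqrt r+\beta\zeta)^2\}-o(1)}.$$

Take $\zeta=\sqrt\ell$ if $\ell\le\ell_c$, and $\zeta=\alpha\beta\sqrt{r^*(\ell)}/(1+\sigma)$ otherwise. In both cases $\zeta^2\le\ell$, and the second entry of the maximum equals $\ell$ at $r=r^*(\ell)$. For $r>r^*(\ell)$ it is strictly smaller. Decreasing $\zeta$ slightly makes both entries smaller than $\ell$. Hence $\Lambda\to\infty$, and Theorem 3.4 applies. ∎

### A.6 Proofs of Proposition 4.2 and Corollary 4.3

*Proposition 4.2.* Since $\varphi(t)\le t^2/n$,

$$\psi_l\le\frac1n\sum_{A\in h_l}\frac{\langle1_A,T_\sigma1_A\rangle}{\gamma(A)}.$$

For orthonormal projections, $\gamma(A)=2^{-k}$, and Sheppard's formula gives $\langle1_A,T_\sigma1_A\rangle=(\frac14+\frac1{2\pi}\arcsin\sigma)^k$. The sum equals $(1+\frac2\pi\arcsin\sigma)^k$.

In general, the numerator and denominator are Gaussian probabilities of cones in at most $2k$ dimensions. Their covariances lie within factors $1\pm o(1)$ of the orthonormal case in the semidefinite order. Comparing densities, and using the scale invariance of cones, changes each probability by a factor $e^{o(k)}=n^{o(1)}$. ∎

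*Corollary 4.3.* Andoni et al. [11] solve Euclidean $c$-approximate near neighbor search with memory $n^{1+\rho_u+o(1)}+O(dn)$ and query time $n^{\rho_q+o(1)}+dn^{o(1)}$ whenever $\rho_q,\rho_u\ge0$ satisfy

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}.$$

Logarithmically many repetitions make the failure probability vanish.

Normalize all vectors to unit length. With high probability, a query has inner product $\alpha+o(1)$ with its own prototype and $o(1)$ with all others. We may therefore take $c^2=1/(1-\alpha)-o(1)$. In the limit, the condition reads $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\beta$, which gives the stated exponent.

For $\ell\le\ell_c$, the strict comparison follows from (12). For $\ell\ge\ell_c$, we have $\ell+r^*(\ell)=1+\beta^2(1-\ell)/(2\sigma)$. In this range $\sqrt\ell\ge\beta/2$, so

$$(\beta-\sqrt\ell)_+^2\le\frac\beta2\cdot\beta(1-\sqrt\ell)<\frac{\beta^2(1-\ell)}2.\qquad∎$$
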